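# Refund Mechanisms with Faster Post-Purchase Learning: A Sharp Threshold for Deterministic Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with zero cost designs a refund mechanism for a buyer who learns his binary valuation privately, at a flow cost, from conclusive Poisson good news. Lyu (2024) shows that the optimal mechanism is deterministic when the buyer learns equally fast before and after purchase. We let post-purchase learning be faster by any finite factor, and we allow time-dependent menus of lotteries that are drawn at the buyer's final choice. If the low valuation is zero, every optimal mechanism is deterministic as long as the factor is at most two. For every larger factor, randomization is strictly optimal at some priors and learning costs. We also find the sharp bound for a positive low valuation. For a zero low valuation, we characterize the optimal mechanism at every factor and every prior.

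*Keywords:* buyer learning, refund contract, stochastic return, cancellation fee

## 1 Introduction

A week of using a mattress or a pair of headphones often teaches a customer more than a week of reading reviews. A return policy gives him access to this better information while leaving his decision open. The seller can charge for that access through a cancellation fee. She can also influence how long he experiments, by sometimes letting him keep an item for which he is refunded. This paper asks when the second instrument is useful.

Lyu (2024) introduces a model of such *stochastic return policies*. A buyer searches for good news about his valuation, which arrives at rate $\lambda_B$ before purchase and at rate $\lambda_P\ge\lambda_B$ afterward. Her main theorem says that randomization is of no use when $\lambda_P=\lambda_B$. She also exhibits a deterministic optimum in the limit $\lambda_P\to\infty$. For the rates in between she formulates the seller's problem but does not solve it. The two endpoints suggest that deterministic policies are always optimal. They are not.

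Our main result (Theorem 1) finds the exact range of Lyu's conclusion. Suppose the low valuation is zero, as in her baseline. If $\lambda_P\le2\lambda_B$, then every optimal mechanism is deterministic, whatever the prior and the learning cost. For any ratio $\lambda_P/\lambda_B$ above two, there are priors and costs at which every optimal mechanism is stochastic. With a positive low valuation, the number two is replaced by an explicit bound between one and two, which is again sharp.

To see the force at work, let the valuations be $0$ and $1$ and let the refund be $r$. Good news prevents a return, so it is worth $r$ to the seller. Under a deterministic policy it is worth $1-r$ to the buyer. If $r<1/2$, the buyer has more at stake than the seller and searches for longer than she would like. Letting him keep a returned product with probability $1-2r$ makes the two stakes equal. Refunds this small require a large cancellation fee, and the buyer accepts a large fee only if purchasing speeds up his learning enough.

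Our second result (Theorem 2) gives the optimal mechanism for all learning rates when the low valuation is zero. Returns are offered on an interval of priors. They are deterministic on a subinterval and stochastic on the rest. Randomization can persist as $\lambda_P\to\infty$, with a probability of keeping the product that stays away from zero (Proposition 2).

**Related literature.** The closest work is Lyu (2024), whose Theorems 1 and 2 are the equal-rate cases of ours. From that paper we take the model, the learning-deterrence mechanism and the cancellation fee. We also take the observations that participation binds and that return windows are redundant. Her proof of determinism shows that revenue is quasi-convex in the price. That argument cannot cover all rates, since interior optima do occur. We instead compare each stationary point with learning deterrence.

The learning process is that of Keller, Rady and Cripps (2005). Information gathering before contracting is studied by Crémer and Khalil (1992). Matthews and Persico (2007) and Hinnosaar and Kawai (2020) study refunds when purchase reveals the valuation. Courty and Li (2000) and Alaei et al. (2025) use refund menus to screen buyers who have private information at the outset; our buyer has none. Mensch (2022) studies selling mechanisms under flexible information acquisition. Our proof that returns are offered on an interval uses the logarithmic change of variables familiar from geometric programming (Duffin, Peterson and Zener, 1967).

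Section 2 presents the model and reduces the seller's problem to two variables. Section 3 proves the main theorem. Section 4 describes the optimal mechanism, Section 5 treats very fast learning, and Section 6 discusses the assumptions. The remaining proofs are in the Appendix.

## 2 Model

A seller (she) has one indivisible product and no cost. A buyer (he) values it at $v_h$ with probability $\mu\in(0,1)$ and at $v_l\in[0,v_h)$ otherwise. Neither party initially knows the valuation. Both are risk neutral and neither discounts.

The buyer can learn privately at flow cost $k>0$ and can pause for free. While he learns, conclusive good news arrives only if his valuation is high. Its rate is $\lambda_B>0$ before purchase and $\lambda_P\in[\lambda_B,\infty)$ after purchase. We measure money in units of $v=v_h-v_l$ and write

$$c=\frac{k}{\lambda_Bv},\qquad d=\frac{k}{\lambda_Pv}\le c,\qquad g=\frac{v_l}{v}.$$

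Like Lyu, we assume $c<1/4$.

An *option* $(x,t)\in[0,1]\times\mathbb R$ leaves the buyer with the product with probability $x$, for an expected net payment $gx+t$. At belief $b$ it is worth $bx-t$ to him. A *mechanism* specifies a set of options for each length of time elapsed since purchase. A buyer who purchases must make one final selection, at a time of his choosing, and the lottery is then drawn. Before purchase he may walk away, which amounts to the option $(0,0)$. Lyu's mechanisms have a keep option with $x=1$ and one return option, possibly with a deadline.

The seller chooses a mechanism together with a best response of the buyer, to maximize expected revenue. Mixed best responses are mixtures of pure ones, so we consider pure ones. A mechanism is *deterministic* if the option selected has $x\in\{0,1\}$ almost surely, and *stochastic* otherwise.

### 2.1 The buyer's option value

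Suppose the buyer learns until news arrives or his belief falls to $b\in(0,\mu]$. The probabilities of no news and of news are

$$\gamma(b)=\frac{1-\mu}{1-b},\qquad \sigma(b)=\frac{\mu-b}{1-b}.$$

For $b\in(0,1)$ define the decreasing function

$$h(b)=\frac1{1-\mu}+\ln\frac{\mu(1-b)}{b(1-\mu)}.$$

The expected learning cost is $cI(b)$ before purchase and $dI(b)$ after purchase, where

$$I(b)=(1-\mu)\Big[h(b)-\frac1{1-b}\Big]\ge0$$

(Lyu, 2024, Appendix B). Any combination of the two kinds of learning costs at least $dI(b)$.

Suppose he obtains payoff $y$ after news and selects $(x,t)$ otherwise. We call $w=y-(x-t)$ his *stake*. With cost parameter $a\in\{c,d\}$, his best choice of $b$ yields

$$\mu y-(1-\mu)\,[\,t+L_a(w)\,],\qquad L_a(w)=\min_{0<b\le\mu}\Big\{\frac{wb-a}{1-b}+a\,h(b)\Big\}.\tag{1}$$

**Lemma 1.** *The minimizer in (1) is $b=a/w$ if $w\ge a/\mu$, and $b=\mu$ otherwise. Hence*

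$$L_a(w)=\begin{cases}\mu w/(1-\mu),& w\le a/\mu,\\[2pt] a\,h(a/w)=a\Big[\dfrac1{1-\mu}+\ln\dfrac{\mu}{1-\mu}+\ln\dfrac{w-a}{a}\Big],& w\ge a/\mu.\end{cases}$$

*The function $L_a$ is continuously differentiable with $L_a'=b/(1-b)>0$, and it is nondecreasing in $a$. Moreover, $L_a(w)\ge a\,h(a/w)$ for all $w>a$.*

*Proof.* The derivative of the minimand in $b$ is $(wb-a)/(b(1-b)^2)$, and its coefficient on $a$ is $I(b)/(1-\mu)\ge0$. For $w>a$, the number $a\,h(a/w)$ is its minimum over all of $(0,1)$. ∎

By learning before purchase and walking away if no news arrives, the buyer secures

$$V(y)=\mu y-(1-\mu)L_c(y).$$

This option value is zero for $y\le c/\mu$ and strictly increasing beyond that point. We write $q$ for the minimizer in $L_c(y)$, his *quitting belief*.

Let $p$ be the unique solution of $p=L_c(1-p)$. For any $z$,

$$z\ge p\iff z\ge L_c(1-z).\tag{2}$$

Offered only $(1,p)$, the buyer is just willing to buy without learning. This is *learning deterrence*, and it earns $g+p$. Let $\underline\mu<\overline\mu$ be the roots of $\mu(1-\mu)=c$. By Lemma 1, $0<p\le\mu$, and $p<\mu$ exactly when $\mu\in(\underline\mu,\overline\mu)$.

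### 2.2 Implementable mechanisms

Consider the triangle

$$K=\{(r,w):\ r\ge0,\ w\ge d/\mu,\ r+w\le1\}.$$

Given $(r,w)$, define $y$ as the unique solution of

$$y+L_c(y)=1-r+L_d(w),\tag{3}$$

and set

$$x=1-r-w,\qquad t=1-r-y=L_c(y)-L_d(w),\qquad \beta=d/w.$$

On $K$ the right side of (3) is positive and at most $1-r+L_c(1-r)$. So $0<y\le1-r$ and $t\ge0$.

Let $m(r,w)$ be the time-invariant menu $\{(1,1-y),(x,t)\}$. It is a mechanism of Lyu's form, with price $g+1-y$, return transfer $gx+t$, and refund

$$\Delta=r+g(r+w).$$

The buyer's *intended plan* is to purchase at once, keep the product after news, and request a return at belief $\beta$. By (1) and (3), this plan gives him exactly $V(y)$. Write $\gamma=\gamma(\beta)$, $\sigma=\sigma(\beta)$ and $h=h(\beta)$. The plan gives the seller $g+R(r,w)$, where

$$R(r,w)=1-y-\gamma\Delta.$$

Call $(r,w)$ a *solution* if it maximizes $R$ on $K$ and $R(r,w)\ge p$.

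**Proposition 1.** *The optimal revenue is $g+\max\{p,\max_KR\}$, where the maximum over an empty set is $-\infty$.*

1. *An optimal mechanism under which the buyer does not learn sells with probability one and earns $g+p$.*
2. *At every solution, $m(r,w)$ with the intended plan is optimal.*
3. *Under any optimal mechanism with learning, the buyer almost surely gets the product after news. Without news, he stops at the belief $\beta$ and gets it with the probability $x$ that belong to some solution.*

The next lemma records the conditions that a solution satisfies. Inequality (4) is the comparison with learning deterrence.

**Lemma 2.** *At every solution, $\beta<\mu$, $q=c/y<\mu$, and*

$$r-\gamma\Delta-dh\ \ge\ L_c(y+\gamma\Delta)-L_c(y).\tag{4}$$

*The partial derivatives of $R$ satisfy $R_r=R_w\ge0$, and*

$$1-q\ge(1+g)\gamma,\qquad \Delta/w\ge1+g/\beta.\tag{5}$$

*If $x>0$, both inequalities in (5) are equalities.*

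*Proof.* By (2), $R\ge L_c(y+\gamma\Delta)$. Substituting $1-y=r+L_c(y)-dh$ gives (4). It follows that $r>\gamma\Delta\ge\gamma r$, so $r>0$ and $\beta<\mu$. Only the constraint $r+w\le1$ can therefore bind. Thus $R_r=R_w\ge0$, and both vanish if $x>0$.

Differentiating (3) gives $y_r=-(1-q)$ and $y_w=(1-q)\beta/(1-\beta)$. Hence

$$R_r=1-q-(1+g)\gamma,\qquad R_w=\frac{\beta}{1-\beta}\Big[\frac{\gamma\Delta}{w}-(1-q)\Big]-g\gamma.\tag{6}$$

This yields (5). Finally, $1-q\ge\gamma>1-\mu$, so $q<\mu$ and $q=c/y$. ∎

## 3 The optimal return policies

Let

$$\zeta=\frac{\lambda_P\,v_l\,(v_h-v_l)}{k\,v_h}.$$

Equivalently, $\zeta=\nu/d$, where $\nu=v_l/v_h=g/(1+g)$.

**Theorem 1.**

1. *If*
$$\frac{\lambda_P}{\lambda_B}\le1+\frac1{\sqrt{1+\zeta}},$$
*then at every prior, every optimal mechanism is deterministic. In particular, this holds if $v_l=0$ and $\lambda_P\le2\lambda_B$.*
2. *The bound is sharp. For every $\zeta\ge0$ and every $\theta>1+1/\sqrt{1+\zeta}$, there are primitives with that value of $\zeta$ and with $\lambda_P/\lambda_B=\theta$ at which every optimal mechanism is stochastic.*

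*Proof of part 1.* By Proposition 1, it suffices to rule out a solution with $x>0$. Suppose there is one, and put

$$\eta=1-\nu+\nu/\beta\ge1.$$

The equalities in (5) give

$$r=(\eta-\nu)w,\qquad \gamma\Delta=(1-q)\eta w.$$

We have $(\eta+1-\nu)w=r+w<1$ and $\eta-(1-\nu)=\zeta w$. Multiplying, $\eta^2-(1-\nu)^2\le\zeta$, so $\eta\le\sqrt{1+\zeta}$. Since $\lambda_P/\lambda_B=c/d$, the hypothesis implies

$$(c-d)\,\eta\le d.\tag{7}$$

Let $u=\eta w/y$, so that $cu=q\eta w$. Because $y-c=(1-q)y$, Lemma 1 shows that the right side of (4) equals $c\ln(1+u)$. The left side equals $cu-\nu w-dh$, and $\nu w=d\nu/\beta\ge d(\eta-1)$. Therefore

$$cu-c\ln(1+u)\ \ge\ d(h-1)+d\eta.\tag{8}$$

Also $h>1/(1-\mu)>1/(1-q)$, so $h-1>qh>0$.

Inequality (8) gives $q\eta w=cu>d\eta$, that is, $q>\beta$. Since $h(\cdot)$ is decreasing, (7) yields

$$t=c\,h(q)-dh\le(c-d)h\le dh/\eta.$$

Now $x>0$ means $w<y+t$. Multiplying by $q\eta$,

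$$cu<c\eta+qdh<c\eta+d(h-1).$$

Combining this with (8) and then (7),

$$c\ln(1+u)<(c-d)\eta\le d.$$

In particular $\ln(1+u)<1$, so $u<2$. On $[0,2]$ we have $u\le2\ln(1+u)$, by concavity. The left side of (8) is thus at most $c\ln(1+u)<d$. Its right side exceeds $d$, a contradiction. ∎

*Proof of part 2.* We have $1-1/\theta>1/(1+\sqrt{1+\zeta})$. So we can fix $\alpha\in(0,1)$ such that $s=(1-1/\theta)\alpha$ exceeds $1/(1+\sqrt{1+\zeta})$. Equivalently,

$$\zeta s^2+2s>1.\tag{9}$$

Let $c\to0$, with $d=c/\theta$, $\nu=\zeta d$ and $\mu=1-c/\alpha$. Then $g\to0$ and $g/d\to\zeta$. Evaluating Lemma 1 at the endpoints of each interval shows that, uniformly,

$$L_c\to\alpha\ \text{ on }[c/\mu,1],\qquad L_d\to\alpha/\theta\ \text{ on }[d/\mu,1].$$

In particular, $p\le L_c(1)\to\alpha<1$.

At the point $(r,w)=(1-s,s)$, equation (3) gives $y+L_c(y)\to\alpha$, so $y\to0$. Also $\gamma\to0$, and hence $R\to1$. For small $c$, therefore, deterrence is strictly suboptimal. At any solution, $y\le1-R\to0$.

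Suppose some solution has $x=0$ along a subsequence. By Lemma 2, $y>c/\mu$. Hence

$$w=1-r=y+L_c(y)-L_d(w)\to s.$$

The second inequality in (5) reads $\Delta/w\ge1+gw/d$. In the limit it becomes $(1-s)/s\ge1+\zeta s$, which contradicts (9). So for all small $c$, every solution has $0<x<1$, and Proposition 1 completes the proof. ∎

The construction explains the number two. Let $v_l=0$, with an optimistic prior and cheap learning. The fee that the buyer will accept is then about a fraction $1-\lambda_B/\lambda_P$ of the deterrence price, and that price can be close to the high valuation. The fee can exceed half of the high valuation exactly when $\lambda_P>2\lambda_B$.

A positive $v_l$ lowers the threshold because every returned product then destroys surplus. As $\zeta$ grows, the threshold falls to one.

## 4 The optimal refund mechanism

In this section and the next, $v_l=0$. Then $\Delta=r$ is the refund, and (5) says that $r\ge w$, with equality if $x>0$. If $x=0$, this means $r\ge1/2$. Every solution therefore obeys

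$$x=\max\{0,\,1-2r\}.\tag{10}$$

To locate the stochastic solutions, define for $0<\beta<\mu$

$$\Gamma(\beta,\mu)=1-\frac c\sigma-\frac d\beta-c\,h(\sigma)+d\,h(\beta),\qquad\sigma=\frac{\mu-\beta}{1-\beta}.$$

Let

$$D=\{\mu\in(2d,1):\Gamma(2d,\mu)\ge0\},$$

and let $F$ be the set of priors at which a solution exists.

**Theorem 2.** *Let $v_l=0$. The set $D$ is an interval, and $F$ is a compact interval contained in $(\underline\mu,\overline\mu)\cap(2d,1)$. Either may be empty. The following mechanism is optimal.*

1. *If $\mu\notin(\underline\mu,\overline\mu)$: no returns, at price $\mu$.*
2. *If $\mu\in(\underline\mu,\overline\mu)\setminus F$: no returns, at the deterrence price $p$.*
3. *If $\mu\in F\cap D$: the deterministic return policy $m(1-w,w)$, with cancellation fee $t$, where $w$ maximizes $R(1-w,w)$ on $[d/\mu,1]$.*
4. *If $\mu\in F\setminus D$: the stochastic return policy with*
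$$\text{price }\ 1-\frac{c(1-\beta)}{\mu-\beta},\qquad\text{refund }\ \frac d\beta,\qquad x=1-\frac{2d}\beta\in(0,1),$$
*where $\beta$ is the smallest root of $\Gamma(\cdot,\mu)$.*

*If $\mu\notin D$ lies in the interior of $F$, then every optimal mechanism is stochastic. The interval $F$ weakly expands as $\lambda_P$ increases.*

Theorem 1 shows that $F\subset D$ when $\lambda_P\le2\lambda_B$, so case 4 does not arise there. When $\lambda_P=\lambda_B$, equation (3) gives $y=w$ in case 3. The fee is then zero, and we recover Lyu's three forms. At higher ratios, a band of stochastic returns can separate deterministic returns from final sales.

## 5 Very fast post-purchase learning

**Proposition 2.** *Let $v_l=0$ and fix $c$ and $\mu\in(\underline\mu,\overline\mu)$. For all large $\lambda_P$, deterrence is strictly suboptimal. As $\lambda_P\to\infty$, along any sequence of solutions,*

$$1-y\to1-\frac c\mu,\qquad t\to\frac c{1-\mu},\qquad x\to\max\Big\{0,\ \frac{2c}{\mu(1-\mu)}-1\Big\}.$$

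*For all large $\lambda_P$, every optimal mechanism is stochastic if $\mu(1-\mu)<2c$, and deterministic if $\mu(1-\mu)>2c$.*

The limiting price and return transfer are those of Lyu's Proposition 4, but her limiting mechanism has $x=0$. The two results are consistent, because many mechanisms extract the whole surplus when learning is instantaneous. Proposition 2 identifies the one that finite learning rates select. For example, if $\mu=1/2$ and $c=1/5$, the price tends to $3/5$ and the refund to $1/5$. A refunded buyer keeps the product with probability tending to $3/5$.

If $c<1/8$ and $\lambda_P$ is large, Theorem 2 and Proposition 2 together give five bands. As the prior rises, the seller offers no returns, stochastic returns, deterministic returns, stochastic returns, and again no returns.

## 6 Discussion

**Menus and return windows.** Proposition 1 covers any number of options and any deterministic dependence of the menu on time since purchase. The optimum is nevertheless attained with at most two options and no deadline. Theorem 1 therefore holds both in our class of mechanisms and in Lyu's smaller one.

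**Timing of the lottery.** As in Lyu (2024), lotteries are drawn at the buyer's final selection. We make no claim about mechanisms that reveal random terms after purchase while he is still learning.

**Meaning of sharpness.** The bound in Theorem 1 is the best one that depends only on $\zeta$. Above it, deterministic mechanisms remain optimal at many priors and costs. For $v_l=0$, Theorem 2 identifies them.

## Appendix

### Proof of Proposition 1

Fix a mechanism and a best response, with buyer payoff $U$.

*Step 1: no learning.* If the buyer walks away, revenue is $0<g+p$. Suppose he selects $(x,t)$. He could instead learn before purchase and take this option only after news. So $\mu x-t\ge V(x-t)$, which gives

$$t\le L_c(x-t)\le L_c(1-t).$$

Thus $t\le p$, with equality only if $x=1$. Revenue is at most $g+p$, with equality only if $x=1$.

*Step 2: learning.* Learning forever has infinite expected cost. So without news he stops at some $\beta\in(0,\mu)$ and takes some option $(x,t_0)$, where walking away counts as $(0,0)$.

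Let $Y$ be the supremum of $x'-t'$ over all options $(x',t')$ at all dates. It is finite because a best response exists. It is positive because he is willing to pay to learn. He can secure $V(Y)$ by learning before purchase. He can also secure $Y-(1-\mu)$ by taking, without learning, an option that nearly attains $Y$. Hence

$$\frac{Y-U}{1-\mu}\le\min\{1,\ Y+L_c(Y)\}.\tag{11}$$

Let $W=Y-(x-t_0)$ and $w=d/\beta$. For $b\in(\beta,\mu)$, he could skip the learning between beliefs $b$ and $\beta$, wait instead, and still take $(x,t_0)$. This saves at least $d[I(\beta)-I(b)]$ and loses at most $W[\sigma(\beta)-\sigma(b)]$. Since $I'(\beta)/\sigma'(\beta)=1/\beta$, letting $b\downarrow\beta$ gives $W\ge w$.

Next, $U\le\sigma Y+\gamma(\beta x-t_0)-dI(\beta)$. Therefore

$$Y-U\ \ge\ (1-\mu)x+\gamma w+dI(\beta)\ =\ (1-\mu)\,[\,x+w+L_d(w)\,].$$

Put $r=1-x-w$. Comparing with (11) shows that $(r,w)\in K$ and that $Y\ge y$, where $y$ solves (3). So $U\ge V(Y)\ge V(y)$.

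Revenue is total surplus minus $U$, so it is at most

$$\sigma(1+g)+\gamma(\beta+g)x-dI(\beta)-V(y).$$

Equality requires that he almost surely get the product after news. This bound is the surplus minus the buyer's payoff under $m(r,w)$ and the intended plan. It therefore equals $g+R(r,w)$.

*Step 3: attainment.* Let $(r,w)\in K$ satisfy $R\ge p$. Then $1-y\ge p$, so $1-y\ge L_c(y)$ by (2). Under $m(r,w)$ the buyer's best payoff after news is $y$. Classify his plans by what he does without news.

- Plans that end in walking away yield at most $V(y)$.
- Plans that end in a return yield at most $V(y)$, by (1) and (3).
- Plans that end in keeping the product yield at most $\mu y-(1-\mu)(1-y)\le V(y)$.

So the intended plan is a best response. Since $K$ is compact and $R$ is continuous, the three steps prove all the claims. ∎

### A convexity lemma

**Lemma 3.** *On the domain $o>0$, $1/2\le\xi<1$, the function*

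$$h=1+o-\ln(1-\xi)+\ln(1+o\xi)$$

*is log-convex in $(\ln o,\ln\xi)$.*

*Proof.* Let $\gamma=1/(1+o\xi)$, $\sigma=1-\gamma$ and $B=1-\ln\gamma$. Differentiate in a direction $(a,b)$ and put $z=a+b$. It suffices to show that $Q=h''-2mh'+m^2h\ge0$ for every real $m$, since we may then take $m=h'/h$. Expanding $-\ln(1-\xi)$ in its power series gives

$$Q=Bm^2-2\sigma mz+\sigma\gamma z^2+o(a-m)^2+\sum_{j\ge1}\frac{\xi^j}{j}(jb-m)^2.$$

Because $\xi\ge1/2$, the series is at least

$$2b^2-2bm+m^2\ln2\ \ge\ 2(b-m/2)^2.$$

Also $o\ge\sigma/\gamma$. By Cauchy–Schwarz, the last two terms of $Q$ sum to at least $\kappa(z-3m/2)^2$, where $\kappa=2\sigma/(1+\gamma)$. So $Q\ge0$ provided that

$$\big(\sigma+\tfrac32\kappa\big)^2\le\big(B+\tfrac94\kappa\big)(\sigma\gamma+\kappa).$$

Expand, drop the positive term $B\sigma\gamma$, and divide by $\kappa$. It is then enough to show

$$B\ge\tfrac74(1-\gamma)(2-\gamma).$$

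If $\gamma\ge3/7$, this follows from $B\ge2-\gamma$. If $\gamma\le3/7$, use $\ln(9\gamma/2)\le9\gamma/2-1$ and $\ln(9/2)>3/2$ to get

$$B\ge\tfrac72-\tfrac92\gamma=\tfrac74(1-\gamma)(2-\gamma)+\tfrac14\gamma(3-7\gamma).$$

The last term is nonnegative. ∎

### Proof of Theorem 2

Throughout, $g=0$. By (6),

$$R_r=\sigma-q,\qquad R_w=\frac\beta{1-\beta}\Big[\frac{\gamma r}{w}-(1-q)\Big].$$

*Step 1: basic properties of $F$.* A solution has $w\le r$ and $r+w\le1$, so $2d\le\beta<\mu$. It wastes surplus on learning, so $p\le R<\mu$. Thus $F\subset(\underline\mu,\overline\mu)\cap(2d,1)$.

The set of triples $(\mu,r,w)$ with $\mu\in[\underline\mu,\overline\mu]$, $(r,w)\in K$ and $R\ge p$ is compact. Hence so is $F$.

If $d$ falls while $r$ and $\beta$ stay fixed, then $w$ and $L_d(w)=dh$ fall. The point remains feasible and $y$ falls, so $R$ rises. Since $p$ does not depend on $d$, the set $F$ weakly expands. Cases 1 and 2 follow from Proposition 1.

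*Step 2: which solutions are stochastic.* Fix $\mu\in F$ and write $\Gamma(\beta)$ for $\Gamma(\beta,\mu)$. For fixed $w=d/\beta$ with $\beta<\mu$, consider $R$ as a function of $r\in\mathbb R$. By (3) and the formula for $R_r$, it has a unique maximizer, at which $q=\sigma$. This maximizer is

$$r^\circ(\beta)=\Gamma(\beta)+d/\beta,$$

and $R_r<0$ for $r>r^\circ(\beta)$. Let $\Phi(\beta)=R(r^\circ(\beta),d/\beta)$. Differentiation gives

$$\Phi'(\beta)=-\frac{\gamma\,\Gamma(\beta)}{1-\beta},\qquad \Gamma'(\beta)=\frac1{1-\beta}\Big[\frac{d(1-2\beta)}{\beta^2}-\frac c{\sigma^2}\Big].$$

The bracket decreases strictly from $+\infty$ to $-\infty$ on $(0,\mu)$. So $\Gamma$ first strictly increases and then strictly decreases.

Take a solution with $x>0$. It is interior to $K$, and $r=w=r^\circ(\beta)$. Hence $\Gamma(\beta)=0$, $\beta>2d$, and $\Phi$ has a local maximum at $\beta$. It follows that $\Gamma$ is not positive immediately to the left of $\beta$. So $\beta$ is the smallest root of $\Gamma$, and $\Gamma(2d)<0$. The formulas in case 4 follow from $y=c/\sigma$ and $r=w=d/\beta$.

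Now take a solution with $x=0$. Since $R_r\ge0$, we have $r^\circ(\beta)\ge r\ge w$, so $\Gamma(\beta)\ge0$. Suppose $\Gamma(2d)<0$. Then the smallest root $\beta_1$ lies in $(2d,\beta]$, and $\Gamma>0$ on $(\beta_1,\beta)$. Therefore

$$R(r,w)\le\Phi(\beta)\le\Phi(\beta_1)=R(d/\beta_1,d/\beta_1).$$

The last point belongs to $K$ and has $x>0$. Equality throughout would force it to coincide with $(r,w)$. So the inequality is strict, contradicting optimality.

Thus every solution has $x=0$ if $\mu\in D$, and $x>0$ if $\mu\notin D$. This proves cases 3 and 4.

*Step 3: $D$ is an interval.* For fixed $\beta$,

$$\frac{\partial\Gamma}{\partial\mu}=\frac1{\sigma^2(1-\mu)}\Big[c-(c-d)\frac{\sigma^2}{\mu(1-\mu)}\Big].$$

The ratio $\sigma^2/(\mu(1-\mu))$ is proportional to $(1-\beta/\mu)(\mu-\beta)/(1-\mu)$, which increases in $\mu$. So $\Gamma(2d,\cdot)$ is quasi-concave.

*Step 4: every solution has $\beta<\mu/2$.* By (4), $\sigma r\ge dh>\beta w/(1-\mu)$, so

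$$\frac\beta{1-\mu}<\frac{\sigma r}{w}.\tag{12}$$

If $x>0$, then $r=w$. So (12) gives $\beta/(1-\beta)<\sigma$, that is, $\beta<\mu-\beta$.

If $x=0$, then $w=y+t\ge y$, so $q=c/y\ge\beta$. The condition $R_r=R_w$ rearranges to $\gamma\beta r/w=\mu-q$, which is at most $\mu-\beta$. Since $\sigma/\gamma=(\mu-\beta)/(1-\mu)$, inequality (12) gives $\beta^2<(\mu-\beta)^2$.

*Step 5: $F$ is an interval.* Let $\mu\in(\underline\mu,\overline\mu)$, $y_0=1-p$ and $A=y_0-c$. Then $y_0>1-\mu>c/\mu$ and $y_0+L_c(y_0)=1$. The inequality $R\ge p$ says that $y\le y_0-\gamma r$. By (3), this is equivalent to

$$dh+L_c(y_0)-L_c(y_0-\gamma r)\le\sigma r.$$

By Lemma 1, a sufficient condition is

$$\gamma r<A\qquad\text{and}\qquad dh-c\ln(1-\gamma r/A)\le\sigma r.\tag{13}$$

If the second inequality in (13) is strict, then $R>p$. Condition (13) also holds at every solution, because there $y_0-\gamma r\ge y>c/\mu$.

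Change variables to

$$o=\frac\mu{1-\mu},\qquad \xi=1-\frac\beta\mu,\qquad \Lambda=\gamma r.$$

Then $\sigma/\gamma=o\xi$, and $h$ is the function in Lemma 3. The constraint $r+w\le1$ becomes

$$\Lambda(1+o\xi)+\frac{d(1+1/o)}{1-\xi}\le1.\tag{14}$$

Condition (13) becomes $\Lambda<A$ together with

$$\frac{dh}{\Lambda o\xi}+\frac c{o\xi}\sum_{j\ge1}\frac{\Lambda^{j-1}}{jA^j}\le1.\tag{15}$$

By Lemma 1, the equation $y_0+L_c(y_0)=1$ reads

$$A+c\ln A=1-c+c\ln c-c(1+o+\ln o).$$

The left side is an increasing convex function of $\ln A$. The right side is strictly concave in $\ln o$. Hence $\ln A$ is strictly concave in $\ln o$.

Let $C$ be the set of points $(\ln o,\ln\xi,\ln\Lambda)$ that satisfy $\mu\in(\underline\mu,\overline\mu)$, $1/2\le\xi<1$, $\Lambda<A$, (14) and (15). The first three conditions define a convex domain. On it, every term of (14) and (15) is log-convex, by Lemma 3 and the concavity of $\ln A$. So $C$ is convex.

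Each point of $C$ gives a point of $K$ with $R\ge p$. By Step 4, each solution gives a point of $C$. The projection of $C$ on its first coordinate is therefore the set of log odds of the priors in $F$. Hence $F$ is an interval.

Finally, suppose $F$ has nonempty interior, and join two points of $C$ that lie over its endpoints. The term $j=1$ in (15) is strictly convex along this segment. So (15) holds strictly between the endpoints, and $\max_KR>p$ at every interior prior of $F$. If such a prior is not in $D$, then Step 2 and Proposition 1 show that every optimal mechanism is stochastic. ∎

### Proof of Proposition 2

Let $s=c/(\mu(1-\mu))<1$ and let $d\to0$. On $K$ we have $0\le L_d(w)\le L_d(1)\to0$.

Consider the point $(r,w)=(1-s,s)$. Since $c/\mu+L_c(c/\mu)=s$, equation (3) gives $y\to c/\mu$. Also $\gamma\to1-\mu$. Therefore

$$R\to1-c/\mu-(1-\mu)(1-s)=\mu>p.$$

So deterrence is eventually strictly suboptimal, and $R\to\mu$ along any sequence of solutions.

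Total surplus is at most $\mu$, so $0\le V(y)\le\mu-R\to0$ along such a sequence. Since $y>c/\mu$ by Lemma 2, it follows that $y\to c/\mu$. Hence $t=L_c(y)-L_d(w)\to c/(1-\mu)$ and $r\to1-s$.

Equation (10) now gives $x\to\max\{0,2s-1\}$. It also shows that eventually $x>0$ if $s>1/2$, and $x=0$ if $s<1/2$. Proposition 1 extends these conclusions to every optimal mechanism. ∎
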